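\documentclass[twocolumn]{autart}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm1}{\bf Theorem}
\newtheorem{cor1}{\bf Corollary}
\newtheorem{lem1}{\bf Lemma}
\newtheorem{defn1}{\bf Definition}
\newtheorem{assum1}{\bf Assumption}
\newtheorem{rem1}{\bf Remark}
\newtheorem{prop1}{\bf Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ks}{k^{\sharp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\begin{frontmatter}

\title{A Sharp Exponential Lower Bound on the Gain of Rank-deficient Coupling for Linear Agents with Unstable Zero Dynamics}
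\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under rank-deficient diffusive coupling, a heterogeneous network inherits the stability of its blended dynamics once the coupling gain exceeds a threshold, even if some agents have unstable zero dynamics.
We study how large this threshold has to be.
Consider $N$ linear time-invariant agents whose system matrices have norm at most $a$ and whose coupling matrices come from a fixed finite set of positive semi-definite matrices.
Let $h$ be the sum of the real parts of the unstable zeros of all agents, and let $p \ge 1$ be the dimension of the common image of the coupling matrices.
We prove that a threshold valid for all connected undirected graphs with link weights at least one is no smaller than $aN^{-c}\exp(\pi h/(ap))-a$, where $c$ depends only on the set of coupling matrices.
An explicit family attains this bound up to a polynomial factor in $N$, so the constant $\pi$ is optimal.
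Consequently, a threshold polynomial in $N$ admits only $O(\log N)$ agents whose zero dynamics diverge at a given rate, however the other agents are designed.
For a common rank-one coupling matrix and stable blended dynamics, the exponential bound holds on each fixed topology for most choices of weights in $[1,2]$.
Finally, we construct stable agents of order four whose threshold is zero on the complete graph and $2^{N+O(\log N)}$ after any one link is removed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider $N \ge 2$ linear agents interconnected as
\begin{equation}\label{eq:sys}
\dot x_i = A_i x_i + k B_i \sum_{j \in \NN} \alpha_{ij}(x_j - x_i), \quad i \in \NN,
\end{equation}
where $\NN := \{1,\dots,N\}$, $x_i \in \R^n$, and $k>0$ is the coupling gain.
The coupling matrices $B_i$ are symmetric and positive semi-definite, and they may be singular and mutually different.
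The numbers $\alpha_{ij}$ are the link weights of a graph $\GG$.
We call $\GG$ {\em admissible} if it is undirected and connected and all its nonzero weights are at least one.
The last requirement only fixes the scale of $k$.

\citet{lee2020} showed that, for large $k$, such a network (also with nonlinear agents) follows a reduced system called the blended dynamics.
For \eqref{eq:sys}, their Theorem 3 implies that the network is exponentially stable for all large $k$ whenever the blended dynamics is.
Previous results had assumed either full-rank coupling \citep{kim2016} or stable zero dynamics in every agent \citep{panteley2017}.
\citet{lee2020} need neither assumption, so the group may stabilize even those states of an agent on which the coupling does not act.
They also propose their result for plug-and-play operation, where the graph is not known in advance, and mention a worst-case choice of the gain.
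Our goal is to find out how large that gain must be.

\begin{defn1}\label{def:k}
The {\em threshold} $k^*(\GG) \in [0,\infty]$ is the infimum of all $k_0 \ge 0$ such that \eqref{eq:sys} on $\GG$ is exponentially stable for every $k > k_0$.
The {\em graph-independent threshold} $\ks$ is the supremum of $k^*(\GG)$ over the admissible graphs on $\NN$.
\end{defn1}

Let the columns of $Z_i$ be an orthonormal basis of $\ker(B_i)$.
If the coupled part $B_ix_i$ of the state is held at zero, the remaining part evolves with the matrix $F_i := Z_i^TA_iZ_i$.
This is the {\em zero dynamics} of agent $i$, and the eigenvalues of $F_i$ are its {\em zeros}.

\begin{defn1}\label{def:h}
The {\em total instability} $h$ is the sum of $\max\{\re\zeta,0\}$ over the zeros $\zeta$ of all agents, counted with multiplicity.
The {\em common rank} $p$ is the dimension of $\RR := \cap_{i=1}^N \im(B_i)$.
\end{defn1}

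The common rank is the number $p_o$ of \citet{lee2020}, that is, the dimension of the averaged part of the blended dynamics.
Our main result (Theorem \ref{thm:main}) is that, if $\|A_i\| \le a$ for all $i$ and $\ks$ is finite, then
\begin{equation}\label{eq:main}
h \le \frac{ap}{\pi}\ln\Big(1 + \frac{\ks}{a}\Big) + c\,a\ln N,
\end{equation}
where $c$ depends only on a finite set from which the $B_i$ are taken.
Thus the assumption of stable zero dynamics can be removed only at an exponential price.
The factor $ap/\pi$ is optimal for every $p \ge 1$ (Theorem \ref{thm:sharp}).

The bound is not caused by a few unfavorable graphs.
For a common rank-one coupling matrix and stable blended dynamics, it holds on every connected topology for most weights in $[1,2]$ (Theorem \ref{thm:random}).
Nevertheless, $\ks$ in \eqref{eq:main} cannot be replaced by the threshold of an arbitrary single graph.
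We give agents that are stable for every gain under all-to-all coupling, but whose threshold becomes $2^{N+O(\log N)}$ when one link fails (Theorem \ref{thm:link}).

Existing estimates for strongly coupled networks are mostly sufficient conditions.
Besides the papers above, see \citep{min2023} for a frequency-domain analysis in terms of the algebraic connectivity, and \citep{ardelean2026} for a synthesis by matrix inequalities of fixed size.
On the negative side, \citet{you2011} bound the instability of identical discrete-time agents that can reach consensus on a given graph.
\citet{peng2026} show that the Laplacian spectrum does not decide the stability of a heterogeneous network, and \citet{nishikawa2017} show that optimized networks can be sensitive to small structural changes.
To our knowledge, no exponential lower bound on the threshold in terms of the zero dynamics has been given before.

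The closest results in spirit are the classical limitations of feedback, and we borrow two ideas from them.
The first is the Bode integral over a finite bandwidth \citep{freudenberg1985,stein2003}; see \citep{yaermaimaiti2026} for recent performance limits caused by unstable zeros in converter networks.
It forces a certain transfer function to be exponentially large.
This alone says nothing about the threshold, as the complete graph in Theorem \ref{thm:link} shows.
The second idea, due to \citet{tannenbaum1980}, is that stability over an interval of gains makes an analytic function omit a slit.
We apply it to all branches of the root locus at once, and we show that varying $p$ scalar link weights exposes the large transfer function with no loss in the exponent.
Our examples were guided by the contrast between the spectra of circulant and Toeplitz matrices \citep{reichel1992,hatano1996}.

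Section \ref{sec:limit} describes a strong-coupling limit in the frequency domain, and Section \ref{sec:bound} states the lower bound.
Section \ref{sec:cases} treats identical coupling matrices, and Section \ref{sec:examples} presents the two constructions.
The four theorems are proved in the Appendix.

{\em Notation:}
The norm $\|\cdot\|$ is the Euclidean or the spectral norm, $B^+$ is the pseudo-inverse, $\col(\cdot)$ stacks its arguments, $t_+ := \max\{t,0\}$, and $\ii := \sqrt{-1}$.
The open right half-plane is $\Cx_+$.
The Laplacian of $\GG$ is $\LL$, and $\lambda_2$ is its second smallest eigenvalue.
Empty matrices are allowed, and the empty determinant is one.
The letters $c$ and $C$ denote positive constants that depend only on the set $\BB$ of Assumption \ref{assum:agents} and may change from line to line.
We write $u \lesssim v$ for $u \le N^c v$.
Since $N \ge 2$, this notation absorbs constant factors.

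\section{Strong-coupling Limit in the Frequency Domain}\label{sec:limit}

\subsection{Preliminaries}

\begin{assum1}\label{assum:agents}
There are $a>0$ and a finite set $\BB$ of positive semi-definite $n \times n$ matrices such that $\|A_i\| \le a$ and $B_i \in \BB$ for all $i \in \NN$.
\end{assum1}

Dividing all $A_i$ by $a$ divides $h$ and the thresholds by $a$.
We therefore take $a=1$ in this section.
The following objects will be used throughout.

\begin{enumerate}
\item As in \citep{lee2020}, write $B_i = W_i\Lambda_i^2W_i^T$, where $[Z_i \; W_i]$ is orthogonal and $\Lambda_i \in \R^{p_i \times p_i}$ is positive definite.
Let
$$\begin{bmatrix} F_i & G_i \\ H_i & D_i \end{bmatrix} := [Z_i \; W_i]^T A_i [Z_i \; W_i].$$
For $s \in \Cx$, define $\phi(s) := \prod_{i=1}^N \det(sI-F_i)$ and
\begin{align*}
\Theta_i(s) &:= D_i + H_i(sI-F_i)^{-1}G_i, \\
Y_i(s) &:= \Lambda_i^{-2}(sI - \Theta_i(s)), \\
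E_i(s) &:= Z_i^T - (sI-F_i)^{-1}G_iW_i^T.
\end{align*}
The argument $s$ is often omitted. Direct substitution gives
\begin{equation}\label{eq:rows}
\begin{split}
Z_i^T(sI-A_i) &= (sI-F_i)E_i, \\
W_i^T(sI-A_i) &= \Lambda_i^2Y_iW_i^T - H_iE_i.
\end{split}
\end{equation}

\item Choose a {\em core} $\CC \subset \NN$ with $1 \in \CC$, $|\CC| \le n+1$, and $\cap_{i \in \CC}\im(B_i) = \RR$.
Let the columns of $U$ and of $[U \; U_\perp]$ be orthonormal bases of $\RR$ and of $\im(B_1)$, respectively.
Define the $(n-p) \times n$ matrix
$$E := \col\Big(E_1, \; U_\perp^T \sum_{i \in \CC\setminus\{1\}} Z_iE_i\Big),$$
and put $\DD(M) := \det\col(E,M)$ for $M \in \Cx^{p \times n}$.
For fixed $s$, this is a homogeneous polynomial of degree $p$ in $M$.

\item Define
\begin{gather*}
S := \sum_{i=1}^N U^TW_iY_iW_i^T, \qquad \Delta := \DD(S), \\
Q_i := U^TW_iY_i^2W_i^T, \\
V_i(\epsilon) := \epsilon\, U^TW_iY_i^2(I+\epsilon Y_i)^{-1}W_i^T.
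\end{gather*}
\end{enumerate}

\begin{prop1}\label{prop:basic}
\begin{enumerate}
\item[(i)] $\|\Theta_i(s)\| \le 1$ for $|s|>1$.
\item[(ii)] There is $e_0$ with $|e_0| \ge 1/C$ such that $\det\col(E(\infty),M) = e_0\det(MU)$ for all $M$.
\end{enumerate}
\end{prop1}

\begin{pf}
(i) Given $y$, let $z = (sI-F_i)^{-1}G_iy$.
Then $A_i(Z_iz+W_iy) = Z_i(sz)+W_i\Theta_iy$, and so $|s|^2\|z\|^2 + \|\Theta_iy\|^2 \le \|z\|^2+\|y\|^2$.

(ii) We have $E_i(\infty) = Z_i^T$ and $Z_i^TU=0$, so $E(\infty)U=0$.
Conversely, let $E(\infty)x=0$.
The first block row gives $x \in \im([U \; U_\perp])$.
The second then gives $\sum_{i \in \CC\setminus\{1\}}\|Z_i^Tx\|^2=0$, so $x \in \RR$.
Hence $\ker E(\infty) = \RR$, which yields the formula with some $e_0 \ne 0$.
The number $|e_0|$ is determined by the coupling matrices of the core, so it ranges over a finite set determined by $\BB$. \QEDB
\end{pf}

\subsection{A Limit of Star Graphs}

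We use stars centered at agent $1$ with three levels of weights.
The links to the core are the strongest, the links to a set $J \subset \NN\setminus\CC$ keep the finite strength $1/\epsilon$, and the other links lie in between.
The limiting characteristic polynomial turns out to be
\begin{equation}\label{eq:chiJ}
\chi_J(s,\epsilon) := \phi \, \DD\Big(S - \sum_{j \in J}V_j(\epsilon)\Big) \prod_{j \in J}\det(I+\epsilon Y_j).
\end{equation}
Note that $\chi_J(s,0) = \chi_\emptyset = \phi\Delta$ for every $J$.

\begin{prop1}\label{prop:star}
The function $\chi_J$ is a polynomial in $(s,\epsilon)$, of degree at most $n|J|$ in $\epsilon$.
If $\ks<\infty$, then $\chi_J(s,\epsilon) \ne 0$ whenever $s \in \Cx_+$, $\epsilon \ge 0$, and $\epsilon\ks<1$.
\end{prop1}

\begin{pf}
Consider the star in which $w_i := k\alpha_{1i}$ equals $\nu^2$ for $i \in \CC\setminus\{1\}$, $1/\epsilon$ for $i \in J$, and $\nu$ for the other leaves.
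With $f_i := w_i(x_1-x_i)$, the eigenvector equation of leaf $i$ is $(sI-A_i)x_i = B_if_i$.
By \eqref{eq:rows}, for generic $s$ it is equivalent to $E_ix_i=0$ and $Y_iW_i^Tx_i = W_i^Tf_i$.
Hence $f_i = \Phi_ix_1$, where
$$W_i^T\Phi_i = Y_i(I+Y_i/w_i)^{-1}W_i^T, \quad E_i\Phi_i = w_iE_i.$$
In particular, $\Phi_i = w_iZ_iE_i + O(1)$ as $w_i \to \infty$.
By Schur complements, the characteristic polynomial of \eqref{eq:sys} is
\begin{multline*}
\det\Big(sI-A_1+B_1\sum_{i \ge 2}\Phi_i\Big) \\
\times \prod_{i \ge 2}\det(sI-F_i)\det(w_i\Lambda_i^2)\det(I+Y_i/w_i).
\end{multline*}
Multiply the first matrix from the left by the constant nonsingular matrix $\col(Z_1^T, U_\perp^TB_1^+, U^TB_1^+)$, and let $\nu \to \infty$.
The first block row is $(sI-F_1)E_1$.
The second, divided by $\nu^2$, tends to the second block row of $E$.
Since $U^T = U^TW_iW_i^T$, the third tends to $S-\sum_{j \in J}V_j(\epsilon)$ plus a left multiple of $E_1$, and this multiple does not affect the determinant.

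Therefore the characteristic polynomial, divided by $\nu^{2(p_1-p)}\prod_{i \ge 2}w_i^{p_i}$, tends to a nonzero constant multiple of $\chi_J$ for generic $(s,\epsilon)$.
These quotients are polynomials in $s$, $\epsilon$, and $1/\epsilon$ of bounded degree, so they converge coefficient-wise.
For generic $s$, \eqref{eq:chiJ} is regular at $\epsilon=0$ and is $O(|\epsilon|^{n|J|})$ at infinity.
This proves the first claim.

Now let $\epsilon>0$ and $\epsilon\ks<1$.
For $\nu \ge \max\{1,1/\epsilon\}$, the $w_i$ come from an admissible graph with $k=1/\epsilon>\ks$, so the quotients have no zeros in $\Cx_+$.
By Hurwitz's theorem, $\chi_J(\cdot,\epsilon)$ has none either, unless it vanishes identically.
The latter is excluded by Proposition \ref{prop:basic}(ii), because $s^{-1}(S-\sum_{j \in J}V_j(\epsilon))U$ tends to the positive definite matrix $\sum_{i \notin J}U^TB_i^+U$ as $s \to \infty$.
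The case $\epsilon=0$ is the case $J=\emptyset$. \QEDB
\end{pf}

\section{Lower Bound on the Coupling Gain}\label{sec:bound}

The unstable zeros of the agents are roots of $\phi$, while $\phi\Delta$ has no roots in $\Cx_+$.
A Bode integral then makes $|\Delta|$ as small as $e^{-\pi h/a}$, up to a polynomial factor, at some point near the imaginary axis.
On the other hand, suitably chosen $p$ links of strength $k$ change this determinant by an amount of order $k^{-p}$.
Stability for all larger gains requires the change to be comparable to $|\Delta|$ at most.
The proof of the following theorem makes this comparison precise.

\begin{thm1}\label{thm:main}
Under Assumption \ref{assum:agents}, if $\ks<\infty$, then \eqref{eq:main} holds with a constant $c$ that depends only on $\BB$.
In particular, if $p \ge 1$, then
\begin{equation}\label{eq:exp}
1+\frac{\ks}{a} \ge N^{-c}\exp\Big(\frac{\pi h}{ap}\Big).
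\end{equation}
The same is true if the supremum defining $\ks$ is taken only over the admissible stars centered at agent $1$.
\end{thm1}

No stability margin of the blended dynamics appears in the theorem, and the agents with stable zero dynamics may be designed with full knowledge of the others.
Since each agent having a zero with real part at least $\delta$ contributes at least $\delta$ to $h$, we obtain the following.

\begin{cor1}\label{cor:count}
Under Assumption \ref{assum:agents}, suppose that $\ks \le aN^m$ for some $m \ge 0$, and let $\delta>0$.
Then at most $(a/\delta)(mp/\pi+c)\ln N$ agents have a zero with real part at least $\delta$.
\end{cor1}

\begin{rem1}
The ranks $p_i$ of the individual coupling matrices do not enter the leading term of \eqref{eq:main}.
For large $\ks$, that term is formally the Shannon--Hartley capacity, in nats per unit time, of $p$ channels with bandwidth $a/(2\pi)$ and signal-to-noise ratio $(\ks/a)^2$.
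This is only an analogy, since \eqref{eq:sys} has no noise.
For stabilization over noisy channels, see \citep{braslavsky2007}.
\end{rem1}

\begin{rem1}
The proofs of our lower bounds use only the absence of eigenvalues in $\Cx_+$ above the threshold.
They therefore also bound the gain above which all solutions of \eqref{eq:sys} stay bounded, as practical convergence to a stable blended dynamics requires.
For autonomous $C^1$ agents that all have an equilibrium at the origin, they apply to the Jacobians and bound the gain above which the origin is Lyapunov stable.
\end{rem1}

\begin{rem1}
\citet{lee2020} also study the coupling $k\sum_j\alpha_{ij}(C_jx_j-C_ix_i)$.
The transpose of its system matrix is that of \eqref{eq:sys} with data $(A_i^T,C_i)$.
Transposition preserves $a$, $h$, and the spectrum, so our theorems hold for this coupling as well.
\end{rem1}

\section{Special Cases}\label{sec:cases}

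\subsection{A Common Coupling Matrix}

Let $B_i = B_o \ne 0$ for all $i$, with the same $Z_i$, $W_i$, and $\Lambda_i$, so that $p$ is the rank of $B_o$.
The blended dynamics is then independent of the graph \citep[Sec.~4.1]{lee2020}:
\begin{equation}\label{eq:blended}
\dot z_i = F_iz_i+G_iy, \quad \dot y = \frac1N\sum_{i=1}^N(H_iz_i+D_iy).
\end{equation}
Let $A_b$ be its matrix in the coordinates $(z_1,\dots,z_N,\sqrt N y)$.
This is the compression of $\diag(A_1,\dots,A_N)$ to $\ker(\LL \otimes B_o)$, so $\|A_b\| \le a$.
Put $\bar Y := sI-\frac1N\sum_i\Theta_i$ and $r(s) := \max_i\|(sI-F_i)^{-1}\|$.
Block inversion gives
\begin{gather}
\det(sI-A_b) = \phi\det\bar Y, \label{eq:detAb} \\
\|(sI-A_b)^{-1}\| \le r+(1+ar)^2\|\bar Y^{-1}\|. \label{eq:resAb}
\end{gather}

We also record a fact about admissible graphs.
Let $X$ be the inverse of the matrix obtained by deleting the last row and column of $\LL$.
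Its diagonal entries are effective resistances, each at most $N-1$.
Together with eigenvalue interlacing, this gives
\begin{equation}\label{eq:graph}
\|X\| \le N^2, \qquad \lambda_2 \ge N^{-2}.
\end{equation}
The following standard small-gain estimate will supply our upper bounds.

\begin{prop1}\label{prop:upper}
Suppose that $\|A_i\| \le a$ and that $A_b$ is Hurwitz.
Let $\gamma := \sup_{\re s \ge 0}\|(sI-A_b)^{-1}\|$, and let $b$ be the smallest positive eigenvalue of $B_o$.
Then $k^*(\GG) \le (a+a^2\gamma)/(b\lambda_2)$ for every admissible $\GG$.
\end{prop1}

\begin{pf}
Split the state space into $\ker(\LL \otimes B_o)$ and its orthogonal complement.
The system matrix becomes
$$\begin{bmatrix} A_b & A_{12} \\ A_{21} & A_{22}-kP \end{bmatrix},$$
where $P \ge b\lambda_2I$ and $A_{12}$, $A_{21}$, $A_{22}$ have norm at most $a$.
For $\re s \ge 0$, the Hermitian part of the Schur complement $sI-A_{22}+kP-A_{21}(sI-A_b)^{-1}A_{12}$ is at least $(kb\lambda_2-a-a^2\gamma)I$.
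It is thus nonsingular when $k$ exceeds the stated bound. \QEDB
\end{pf}

For example, let $B_o=I$, and let the symmetric part of $\frac1N\sum_iA_i$ be at most $-\delta I$.
Then $\gamma \le 1/\delta$, and a gain of order $1/\lambda_2$ suffices even if a fixed fraction of the agents is unstable.
By Corollary \ref{cor:count}, no such statement survives when the instability lies in the zero dynamics.

\subsection{A Common Coupling Matrix of Rank One}

If the agents exchange one scalar output, the lower bound holds for a typical network of any prescribed topology.

\begin{thm1}\label{thm:random}
Under Assumption \ref{assum:agents}, suppose that $B_i=B_o$ has rank one and that $A_b$ is Hurwitz.
Fix a connected undirected graph on $\NN$, and obtain $\GG$ by drawing its link weights independently and uniformly from $[1,2]$.
Then, for every $\eta \in (0,1)$,
$$1+\frac{k^*(\GG)}{a} \ge \eta N^{-c}\exp\Big(\frac{\pi h}{a}\Big)$$
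outside an event of probability at most $\eta$.
The constant $c$ depends only on $B_o$.
\end{thm1}

\section{Examples}\label{sec:examples}

\subsection{Agents That Attain the Bound}

We place the zeros on a thin ellipse and the eigenvalues of the blended dynamics on its focal segment.
This spreads the Bode integral evenly over the available bandwidth.
Let $N$ be even, $0<\tau \le 1$, and $\delta := \tau/(2N)$.
For $j \in \NN$, put $\theta_j := \pi(2j-1)/(2N)$ and
$$\zeta_j := \sinh(\tau+\ii\theta_j), \qquad \xi_j := \cosh(\tau+\ii\theta_j).$$
Agent $j$ consists of $p$ independent copies of the real third-order system
\begin{equation}\label{eq:ellipse}
\begin{split}
\dot z &= (\zeta_j-\delta)z+\xi_jy, \\
\dot y &= -\re(\xi_jz+\zeta_jy)-\delta y,
\end{split}
\end{equation}
where $z \in \Cx \cong \R^2$ and $y \in \R$.
The common coupling matrix is the orthogonal projection onto the $p$ variables $y$.

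\begin{thm1}\label{thm:sharp}
The agents \eqref{eq:ellipse} satisfy Assumption \ref{assum:agents} with $a=1+3\tau$.
Their blended dynamics is exponentially stable, half of them have unstable zero dynamics, and
$$\frac hp \ge \frac{2N\tau}{\pi}-\frac\tau2, \qquad \ks \le CN^6\tau^{-4}e^{2N\tau}$$
with an absolute constant $C$.
In particular, $\tau=N^{-1/2}$ gives $h \ge p\sqrt N/3$ and
$$\ks \le CN^8\exp\Big(\frac{\pi h}{ap}\Big).$$
\end{thm1}

Hence \eqref{eq:exp} is attained up to a polynomial factor, and it fails if $\pi$ is replaced by any larger number.
For fixed $\tau$, Theorems \ref{thm:main} and \ref{thm:sharp} give bounded agents of fixed order with $\ks=e^{\Theta(N)}$.

\subsection{Failure of a Single Link}

Let $N \ge 3$ and $\rho_j := 2e^{2\pi\ii j/N}$.
On $\Cx^2 \cong \R^4$, consider
\begin{equation}\label{eq:circle}
A_j = -I+\rho_j\begin{bmatrix} 1 & 1 \\ -1 & -1 \end{bmatrix}, \quad B_j = \begin{bmatrix} 0 & 0 \\ 0 & 1 \end{bmatrix}.
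\end{equation}
As real systems, these agents have $n=4$, $p=2$, and $\|A_j\| \le 5$.

\begin{thm1}\label{thm:link}
All eigenvalues of the agents \eqref{eq:circle} and of their blended dynamics equal $-1$.
On the complete graph with unit weights, the only eigenvalues of \eqref{eq:sys} are $-1$ and $-1-kN$, so the threshold is zero.
If $\GG$ is obtained from this graph by removing any one link, then
$$N^{-c}\,2^N \le 1+k^*(\GG) \le N^c\,2^N$$
with an absolute constant $c$.
\end{thm1}

Removing the link only lowers $\lambda_2$ from $N$ to $N-2$.
So no upper bound on the threshold can be polynomial in $N$, $a$, $1/\lambda_2$, and the inverse decay rates of the agents and of the blended dynamics.

\section{Conclusion}\label{sec:conclusion}

Stability of the blended dynamics allows a network to contain agents with unstable zero dynamics.
For linear agents with a graph-independent threshold, the total instability that can be absorbed grows only logarithmically with the threshold and the network size, and the optimal coefficient of the logarithm of the threshold is $ap/\pi$.

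We have not optimized the polynomial factors, and we do not claim that the count in Corollary \ref{cor:count} is attained.
Theorem \ref{thm:random} is proved only for rank one.
Its extension to higher rank, as well as the effect of dynamic or time-varying coupling, remains open.

\appendix

\section{Proofs}

We take $a=1$ until the end of Appendix \ref{app:random}.
Two lemmas are used repeatedly.
The first finds a point at which $\Delta$ is exponentially small while the data of each single agent are of polynomial size.

\begin{lem1}\label{lem:bode}
There is a constant $s_0 \ge 3$, depending only on $\BB$, such that $|\Delta(s_0)| \ge N^p/C$.
If $\phi\Delta$ has no zeros in $\Cx_+$, then there is $s_*$ with $\re s_* \ge 1/N$, $|s_*| \le 2$, and $\phi(s_*) \ne 0$, at which
$$\|Y_i\| \lesssim 1, \quad |\DD(Q_i)| \gtrsim 1 \quad (i \in \NN), \qquad |\Delta| \lesssim e^{-\pi h}.$$
\end{lem1}

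\begin{pf}
{\em Step 1: normalization.}
Consider the real rational function
$$g(s) := (Ns)^{-p}\Delta(s)\prod_{i \in \CC}\det(I-F_i/s)^n.$$
For $|s|>1$, the matrix $S/(Ns)$ is bounded by a constant, by Proposition \ref{prop:basic}(i).
So is $E\prod_{i \in \CC}\det(I-F_i/s)$, by the adjugate formula.
Moreover, $g(\infty) = e_0\det(\frac1N\sum_iU^TB_i^+U)$.
Hence, for a constant $C_0$,
$$|g(s)| \le C_0 \;\text{ for } |s|>1, \qquad |g(\infty)| \ge 1/C_0.$$
By Cauchy's estimates in the variable $1/s$, there is a constant $s_0 \ge 3$ such that, for $|s| \ge s_0$, we have $|g(s)| \ge |g(\infty)|/2$ and
\begin{equation}\label{eq:tail}
\big|\ln|g(s)/g(\infty)|-\re(g_1/s)\big| \le C|s|^{-2},
\end{equation}
where $g_1$ is real and $|g_1| \le C$.
This proves the first claim.

{\em Step 2: choice of a line.}
Each $\DD(Q_i)$ is a rational function with at most $C$ finite poles, all in the closed unit disk.
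At infinity it is asymptotic to $e_0\det(U^T(B_i^+)^2U)s^{2p}$.
Thus it has at most $C$ zeros, and its leading coefficient has modulus at least $1/C$.
Choose $\sigma \in [1/N,2/N]$ at distance at least $1/(CN^2)$ from the real parts of all zeros of $\phi$ and of all $\DD(Q_i)$, which number at most $CN$.
On the segment
$$\Gamma := \{\sigma+\ii\omega : |\omega| \le 1+1/N\}$$
we have $|s| \le 2$.
Factoring into linear terms gives $|\det(sI-F_i)| \gtrsim 1$ and $|\DD(Q_i)| \gtrsim 1$ on $\Gamma$.
It follows that $\|Y_i\| \lesssim 1$ and $|\Delta| \lesssim |g|$ on $\Gamma$.
It remains to find $s_* \in \Gamma$ with $|g(s_*)| \lesssim e^{-\pi h}$.

{\em Step 3: Bode integral.}
Write $g = g(\infty)\prod_l(s-\mu_l)/(s-\beta_l)$ without cancelling common factors.
Here the $\mu_l$ are the roots of the polynomial $\phi\Delta\prod_{i \in \CC}\det(sI-F_i)^n$, and the $\beta_l$ are the roots of $\phi$ together with copies of $0$.
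Then $g_1 = \sum_l(\beta_l-\mu_l)$.
Let $\psi(\omega) := \ln|g(\infty)/g(\sigma+\ii\omega)|$.
For any $z \in \Cx$, as $T \to \infty$,
$$\int_{-T}^T\ln|\ii\omega-z|\,d\omega = 2T\ln T-2T+\pi|\re z|+o(1).$$
With $|t| = 2t_+-t$, this yields
$$\frac1{2\pi}\int_\R\psi = \sum_l(\re\beta_l-\sigma)_+-\sum_l(\re\mu_l-\sigma)_+-\frac{g_1}2.$$
The first sum is at least $h-nN\sigma \ge h-2n$.
Only zeros of core agents contribute to the second, so it is at most $C$.
Therefore
\begin{equation}\label{eq:bode}
\int_\R\psi\,d\omega \ge 2\pi h-C.
\end{equation}

{\em Step 4: frequencies outside $\Gamma$.}
Since $g_1$ is real, \eqref{eq:tail} shows that $|\omega| \ge s_0$ contributes at most $C$ to \eqref{eq:bode}.
For the range $1+1/N \le |\omega| \le s_0$, regard $g$ as a function of $u=1/s$ in the open unit disk, with zeros $u_l$ there.
Dividing by the Blaschke product gives
$$\ln\frac{C_0}{|g|} = v(u)+\sum_l\ln\Big|\frac{1-\bar u_lu}{u-u_l}\Big|,$$
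where $v$ is harmonic and nonnegative.
Put $t := 1-|u|$ and $t_l := 1-|u_l|$.
Evaluation at $u=0$ shows that $v(0)+\sum_lt_l \le 2\ln C_0$.
Harnack's inequality gives $v(u) \le 2v(0)/t$.
From $|1-\bar u_lu|^2 = |u-u_l|^2+(1-|u_l|^2)(1-|u|^2)$ and $|u-u_l| \ge |t-t_l|$, we then obtain
$$\psi \le \frac{2v(0)}{t}+\sum_l\ln\Big|\frac{t+t_l}{t-t_l}\Big|.$$
The $l$-th summand has integral $3t_l\ln3$ over $0<t<2t_l$, and it is at most $4t_l/t$ for $t \ge 2t_l$.
In the range considered, $1/(N+1) \le t<1$ and $|dt/d\omega| \ge 1/C$.
Hence this range contributes at most $C\ln N$.

Combining these bounds with \eqref{eq:bode}, we find that $2(1+1/N)\max_{|\omega| \le 1+1/N}\psi \ge 2\pi h-C\ln N$.
Since $h \le nN$, the maximum is at least $\pi h-C\ln N$.
A maximizer gives the required $s_*$. \QEDB
\end{pf}

The second lemma turns stability for large real gains into an estimate for complex gains.

\begin{lem1}\label{lem:harnack}
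Let $\chi(s,\epsilon)$ be a complex polynomial of degree at most $d$ in $\epsilon$, where $d \ge 1$, and let $s_1,\epsilon_0>0$.
Suppose that
\begin{enumerate}
\item[(a)] $\chi(s,\epsilon) \ne 0$ for $s \in \Cx_+$ and $0 \le \epsilon \le \epsilon_0$,
\item[(b)] $\chi(s_1,\epsilon) \ne 0$ for all complex $\epsilon$ with $|\epsilon| \le 2\epsilon_0$.
\end{enumerate}
Let $s \in \Cx_+$ and $K := |s+s_1|^2/(s_1\re s)$.
Then $|\chi(s,\epsilon)| \le 3|\chi(s,0)|$ for all complex $\epsilon$ with $|\epsilon| \le \epsilon_0/(12K^2d^3)$.
\end{lem1}

\begin{pf}
Write $\chi(s,\epsilon) = \chi(s,0)\prod_{l=1}^d(1-\epsilon\kappa_l(s))$.
The $\kappa_l$ are the roots of a monic polynomial whose coefficients are holomorphic in $\Cx_+$.
By (a), they avoid $[1/\epsilon_0,\infty)$.
Hence the principal square roots $w_l := \sqrt{1-\epsilon_0\kappa_l}$ lie in $\Cx_+$.
By (b), $|w_l(s_1)-1| \le |w_l(s_1)^2-1| \le 1/2$.

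Let $f:\Cx_+ \to \Cx_+$ be holomorphic.
Although a single $w_l$ may branch, the sum $\sum_lf(w_l(s))$ is holomorphic in $\Cx_+$ by the residue theorem.
Its real part is positive, so Harnack's inequality for the half-plane gives
$$\sum_l\re f(w_l(s)) \le K\sum_l\re f(w_l(s_1)).$$
Let $x+\ii y$ be one of the $w_l(s)$.
The choice $f(w)=w$ gives $x \le 3Kd/2$.
Next take $f(w)=1/(w-\ii y)$.
Since $\re w_l(s_1) \le 3/2$ and $|w_l(s_1)-\ii y| \ge |y|/2$, we obtain $y^2 \le 6Kdx \le 9K^2d^2$.
As $K \ge 4$, it follows that $\epsilon_0|\kappa_l(s)| \le 1+x^2+y^2 \le 12K^2d^2$.
For the stated $\epsilon$, the product is therefore at most $(1+1/d)^d<3$ in modulus. \QEDB
\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}

We use $\ks$ only through Proposition \ref{prop:star}, whose proof involves only stars centered at agent $1$.
By that proposition, Lemma \ref{lem:bode} applies and provides $s_*$.
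If $p=0$, then $\DD(Q_i)=\Delta$, so $1 \lesssim e^{-\pi h}$ and \eqref{eq:main} follows.
If $N \le n^3+n+1$, then \eqref{eq:main} follows from $h \le nN$.
Assume from now on that neither is the case.

{\em Choice of $p$ links.}
Evaluate all functions at $s_*$, and let $\tilde\DD$ be the symmetric $p$-linear form with $\tilde\DD(M,\dots,M)=\DD(M)$.
Any finite family in $\Cx^{p \times n}$ has a subfamily of at most $pn$ members in terms of which every member can be written with coefficients of modulus at most one.
Indeed, take a basis of the span with maximal volume among the members, and use Cramer's rule.

Select such a subfamily of $\{Q_i\}_{i \notin \CC}$, remove it, and repeat until disjoint index sets $I_1,\dots,I_p$ have been selected.
Some index $i \notin \CC$ is left over, and $Q_i$ can be expanded in each of the $p$ subfamilies.
By multilinearity,
$$1 \lesssim |\DD(Q_i)| \le (pn)^p\max_{j_l \in I_l}|\tilde\DD(Q_{j_1},\dots,Q_{j_p})|.$$
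Let $J_* = \{j_1,\dots,j_p\}$ attain the maximum.
These indices are distinct.

{\em Effect of these links.}
For each $J \subset J_*$, apply Lemma \ref{lem:harnack} to $\chi_J$ with $d=np$, $s_1=s_0$, and $\epsilon_0 = 1/(C_1(1+\ks))$, where $C_1 \ge 1$ is a large constant.
Condition (a) is Proposition \ref{prop:star}.
For (b), note that at $s_0$ the matrices $E$, $Y_j$, and $S/N$ are bounded by constants.
So, for $|\epsilon| \le 2\epsilon_0$, the matrices $I+\epsilon Y_j$ are nonsingular, and subtracting $\sum_{j \in J}V_j(\epsilon)$ from $S$ changes $\DD(S)$ by at most $CN^{p-1}|\epsilon|$.
This is less than $|\Delta(s_0)|$ if $C_1$ is large.

At $s_*$ we have $K \le CN$ and $\|Y_j\| \lesssim 1$.
Hence there is $\epsilon_1 \gtrsim 1/(1+\ks)$ such that, for $|\epsilon| \le \epsilon_1$, the conclusion of Lemma \ref{lem:harnack} holds and $\|\epsilon Y_j\| \le 1/2$.
By \eqref{eq:chiJ}, this gives
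$$\Big|\DD\Big(S-\sum_{j \in J}V_j(\epsilon)\Big)\Big| \le 3 \cdot 2^{np}|\Delta|$$
at $s_*$.
Now use the polarization identity
\begin{multline*}
\sum_{J \subset J_*}(-1)^{|J|}\DD\Big(S-\sum_{j \in J}V_j(\epsilon)\Big) \\
= p!\,\tilde\DD(V_{j_1}(\epsilon),\dots,V_{j_p}(\epsilon)).
\end{multline*}
This function is holomorphic and bounded by $C|\Delta(s_*)|$ on $|\epsilon| \le \epsilon_1$.
Its coefficient of $\epsilon^p$ is $p!\,\tilde\DD(Q_{j_1},\dots,Q_{j_p})$.
Cauchy's estimate and Lemma \ref{lem:bode} yield
$$1 \lesssim \epsilon_1^{-p}|\Delta(s_*)| \lesssim (1+\ks)^pe^{-\pi h}.$$
Taking logarithms proves \eqref{eq:main}, and \eqref{eq:exp} follows. \QEDB

\subsection{Proof of Theorem \ref{thm:random}}\label{app:random}

Here the $Y_i$ are scalars, and we write $\Sigma := \sum_iY_i$.
With $X$ as in \eqref{eq:graph}, define
$$y := \col(Y_1,\dots,Y_{N-1}), \quad v := Xy, \quad q_\GG := y^TXy,$$
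and put $v_N := 0$.
Suppose that $\GG'$ is a connected graph obtained from $\GG$ by adding $t$ to the weight of the link $\{i,j\}$.
The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
q_{\GG'}-q_\GG = -\frac{t(v_i-v_j)^2}{1+tR_{ij}},
\end{equation}
where $R_{ij} \le 1/\alpha_{ij}$ is the effective resistance between $i$ and $j$ in $\GG$.
The next lemma allows complex $A_i$, for later use.
Proposition \ref{prop:basic}(i) and \eqref{eq:detAb} hold for them with the same proofs.

\begin{lem1}\label{lem:q}
Let $A_i \in \Cx^{n \times n}$ with $\|A_i\| \le 1$, let $B_i=B_o$ have rank one, and let $A_b$ be Hurwitz.
Let $s$ satisfy $\re s \gtrsim 1$, $|s| \le 2$, $\phi(s) \ne 0$, and $\max_i|Y_i(s)| \lesssim 1$.
Then, for every admissible $\GG$,
$$|q_\GG(s)| \lesssim (1+k^*(\GG))\,|\Sigma(s)|.$$
\end{lem1}

\begin{pf}
The characteristic polynomial of \eqref{eq:sys} is a constant multiple of $\phi\det(\diag(Y_1,\dots,Y_N)+k\LL)$, and it has degree at most $N-1$ in $k$.
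Set $k=1/\epsilon$, multiply by $\epsilon^{N-1}$, and apply the congruence given by the basis consisting of the all-ones vector and the first $N-1$ unit vectors.
With $Y' := \diag(Y_1,\dots,Y_{N-1})$, a Schur complement gives the polynomial
\begin{gather*}
\chi(s,\epsilon) = \phi\det(I+\epsilon XY')\,T(\epsilon), \\
T(\epsilon) := \Sigma-\epsilon\,y^T(I+\epsilon XY')^{-1}Xy.
\end{gather*}
Apply Lemma \ref{lem:harnack} with $d=N$, $s_1=2$, and $\epsilon_0 = N^{-c}/(1+k^*(\GG))$.
Condition (a) follows from Definition \ref{def:k} for $\epsilon>0$, and from \eqref{eq:detAb} for $\epsilon=0$.
Proposition \ref{prop:basic}(i) gives $\re Y_i(2) \ge 1/C$ and $|Y_i(2)| \le C$.
Together with \eqref{eq:graph}, this implies (b) when $c$ is large.

At the given $s$, we have $K \lesssim 1$ and $\|XY'\| \lesssim 1$.
Choose $\epsilon_1 \gtrsim 1/(1+k^*(\GG))$ within the radius of Lemma \ref{lem:harnack} and such that $\epsilon_1\|XY'\| \le 1/(2N)$.
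For $|\epsilon| \le \epsilon_1$, we then have $|\det(I+\epsilon XY')| \ge 1/2$, and so $|T(\epsilon)| \le 6|\Sigma|$.
Since $T'(0)=-q_\GG$, Cauchy's estimate proves the claim. \QEDB
\end{pf}

To prove the theorem, take $\CC=\{1\}$ and $U=W_1$.
Then $\Delta=\pm\Sigma$ and $\DD(Q_i)=\pm Y_i^2$.
By \eqref{eq:detAb}, Lemma \ref{lem:bode} provides a point $s_*$, independent of the graph, at which $m := |Y_1| \gtrsim 1$ and $|\Sigma| \lesssim e^{-\pi h}$.
Evaluate all functions at $s_*$, and let $\theta := \eta m^2/(16N^3)$.

For every choice of weights, $Y_1=\sum_j\alpha_{1j}(v_1-v_j)$.
Hence some neighbor $j$ of agent $1$ satisfies $|v_1-v_j| \ge m/(2N)$.
Let $\mathcal{E}_j$ be the event that this inequality holds for the neighbor $j$ and that $|q_\GG| \le \theta$.
Suppose that two points of $\mathcal{E}_j$ differ only in $\alpha_{1j}$, by $t$.
Since $0<1+tR_{1j} \le 2$, \eqref{eq:sm} gives $2\theta \ge |t|m^2/(8N^2)$, that is, $|t| \le \eta/N$.
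By Fubini's theorem, $\mathcal{E}_j$ has probability at most $\eta/N$.

Summing over $j$, we see that $|q_\GG|>\theta$ with probability at least $1-\eta$.
In that case, Lemma \ref{lem:q} gives $\eta \lesssim (1+k^*(\GG))e^{-\pi h}$. \QEDB

\subsection{Proof of Theorem \ref{thm:sharp}}

Taking $p$ copies multiplies $h$ by $p$ and changes neither the norms nor the thresholds, so let $p=1$.
The complex matrix with rows $(\zeta_j,\xi_j)$ and $(-\xi_j,-\zeta_j)$ has the singular values $|\zeta_j\pm\xi_j| = e^{\pm\tau}$.
The matrix $A_j+\delta I$ is its compression to the real subspace $\Cx \times \R$.
Hence $\|A_j\| \le e^\tau+\delta \le 1+3\tau$.

The matrix $F_j$ is normal, with eigenvalues $\zeta_j-\delta$ and $\bar\zeta_j-\delta$.
We have $\re\zeta_j = \sinh\tau\cos\theta_j$, and since $N$ is even,
$$|\re\zeta_j| \ge \tau\sin(\pi/(2N)) \ge 2\delta.$$
Thus $r(s) \le 1/\delta$ on the imaginary axis, and exactly the agents $j \le N/2$ have unstable zeros.
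Summing the cosines gives
$$h = \frac{\sinh\tau}{\sin(\pi/(2N))}-N\delta \ge \frac{2N\tau}\pi-\frac\tau2.$$

Let $\mu := s+\delta$.
From $\xi_j^2-\zeta_j^2=1$, we obtain
$$Y_j = \frac{\mu^2+1}2\Big(\frac1{\mu-\zeta_j}+\frac1{\mu-\bar\zeta_j}\Big).$$
Hence $\bar Y = (\mu^2+1)P'(\mu)/(2NP(\mu))$, where $P(\mu) := \prod_j(\mu-\zeta_j)(\mu-\bar\zeta_j) = \phi(s)$.
Substitute $\mu=\sinh u$.
The function $\cosh2Nu+\cosh2N\tau$ is a polynomial of degree $2N$ in $\mu$, and it vanishes at the $2N$ distinct points $\zeta_j$, $\bar\zeta_j$.
It is therefore a constant multiple of $P$, and
\begin{equation}\label{eq:Ybar}
\bar Y = \frac{\cosh u\,\sinh2Nu}{\cosh2Nu+\cosh2N\tau}.
\end{equation}
By \eqref{eq:detAb}, the $2N+1$ eigenvalues of $A_b$ are $-\delta+\ii\sin(\pi l/(2N))$, $l=-N,\dots,N$.
So $A_b$ is Hurwitz.

On the imaginary axis we have $\re\mu=\delta$.
There we can choose $u$ with $\re u>0$, and then $\sinh(\re u) \ge \delta$.
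It follows that $|\cosh u| \ge \delta$ and $|\sinh2Nu| \ge \delta$.
Since $|\cosh2Nu| \le 1+|\sinh2Nu|$, \eqref{eq:Ybar} gives $|\bar Y^{-1}| \le 3\delta^{-2}e^{2N\tau}$.
By \eqref{eq:resAb} and the maximum principle, $\gamma \le C\delta^{-4}e^{2N\tau}$.
Proposition \ref{prop:upper} and \eqref{eq:graph} now yield $\ks \le CN^6\tau^{-4}e^{2N\tau}$.

Finally, let $\tau=N^{-1/2}$.
Then $h \ge \sqrt N/3$, and $1/a \ge 1-3\tau$ gives $\pi h/a \ge 2N\tau-6N\tau^2-\pi/2 \ge 2N\tau-8$.
This proves the last claim. \QEDB

\subsection{Proof of Theorem \ref{thm:link}}

We work with the complex system, whose coupling matrix has rank one.
The spectrum of the real system consists of the eigenvalues of the complex one and their conjugates.
Each $A_j+I$ is nilpotent.
With $\mu := s+1$, we have
$$\phi = \mu^N-2^N, \quad Y_j = \frac{\mu^2}{\mu-\rho_j}, \quad \Sigma = \frac{N\mu^{N+1}}{\mu^N-2^N}.$$
Thus $\det(sI-A_b)=\mu^{N+1}$ by \eqref{eq:detAb}.

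On the complete graph $\mathcal{K}$, let $\kappa := kN$ and $\nu := \mu+\mu^2/\kappa$.
Then $Y_j+\kappa = \kappa(\nu-\rho_j)/(\mu-\rho_j)$.
By the matrix determinant lemma, the characteristic polynomial is
\begin{align*}
&\phi\prod_j(Y_j+\kappa)\Big(1-k\sum_j\frac1{Y_j+\kappa}\Big) \\
&\quad = \kappa^N(\nu^N-2^N)\,\frac{\nu-\mu}N\sum_j\frac1{\nu-\rho_j} \\
&\quad = \kappa^{N-1}\mu^2\nu^{N-1} = \mu^{N+1}(\mu+\kappa)^{N-1}.
\end{align*}
This proves the claim about $\mathcal{K}$.

Now remove the link $\{i,j\}$, and define $X$ by deleting the row and column of a third agent.
At $s=1/N$, we have $1<\mu \le 4/3$, $\mu^N<3$, and $2/3 \le |\mu-\rho_l| \le 4$ for all $l$.
Hence $|Y_l| \le 3$, $|\Sigma| \le 8N2^{-N}$, and
$$|Y_i-Y_j| \ge |\rho_i-\rho_j|/16 \gtrsim 1.$$
For $\mathcal{K}$, one has $v_i-v_j=(Y_i-Y_j)/N$ and $R_{ij}=2/N$.
So \eqref{eq:sm} with $t=-1$ gives $|q_\GG-q_{\mathcal K}| \gtrsim 1$.
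Apply Lemma \ref{lem:q} to both graphs, after dividing the $A_l$ and $s$ by $5$, which changes only constants.
Since $k^*(\mathcal K)=0$, we obtain
$$1 \lesssim |q_\GG|+|q_{\mathcal K}| \lesssim (1+k^*(\GG))\,2^{-N}.$$

For the upper bound, choose $\sigma \in [0,1/N]$ such that the line $\re s=-\sigma$ is at distance at least $1/(CN^2)$ from all zeros $\rho_l-1$.
On this line, $r(s) \lesssim 1$ and $|\mu| \ge 1-1/N$, so
$$|\bar Y^{-1}| = |\mu^N-2^N|/|\mu|^{N+1} \le C2^N.$$
By \eqref{eq:resAb} and the maximum principle, the resolvent of the complex matrix $A_b$ has norm $\lesssim 2^N$ for $\re s \ge 0$.
The real form of $A_b$ is unitarily equivalent to $\diag(A_b,\bar A_b)$, so $\gamma \lesssim 2^N$.
Proposition \ref{prop:upper} completes the proof. \QEDB

\end{document}
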